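\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pint}{P_{\mathsf{int}}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the exact characterization of the edge of Pareto critical sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gebken, Peitz and Dellnitz covered the edge of the Pareto critical set of a multiobjective optimization problem by Pareto critical sets of subproblems. They asked when the edge equals the set of critical points without a strictly positive KKT multiplier. In this article we prove this equality for an explicit open and dense class of $C^2$ problems, in all dimensions and for any number of objectives. The Hessians may be singular and the multipliers need not be unique. For the same class we show that the edge is a topological invariant of the Pareto critical set, and we replace the global bound on the size of the subproblems by a sharp pointwise bound. We also obtain a topological covering theorem for all real analytic problems and a characterization of the edge under equality and inequality constraints.
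\end{abstract}

\section{Introduction}

A problem with several conflicting objectives $f_1,\dots,f_k:\R^n\to\R$ typically has a continuum of optimal compromises. Computing all of them becomes expensive as $k$ grows, so it is useful to know which parts of the solution are already determined by a few of the objectives.

At every optimal compromise some convex combination of the gradients vanishes \cite{KT}. The points with this property form the \emph{Pareto critical set} $P$, and the coefficient vectors are their \emph{Karush-Kuhn-Tucker (KKT) multipliers}. There are two natural candidates for the boundary of $P$. The geometric one is the \emph{edge} $P_E$, where the tangent cone is not symmetric under $v\mapsto -v$. The algebraic one is the set $P_0$ of critical points that have no strictly positive multiplier. Membership in $P_0$ can be tested by a linear program in the gradients, whereas the tangent cone depends on higher derivatives and is in general not convex.

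The structure of $P$ has been studied from several sides. Generic stratification results are due to de Melo \cite{dM}; see Lovison and Pecci \cite{LP} for sets of local optima. Hillermeier \cite{Hi} showed that critical points paired with positive multipliers form a manifold under a rank condition. For convex objectives, Ward \cite{W} proved that boundary points of the efficient set solve subproblems with at most $n$ objectives. For strongly convex objectives, Hamada et al.\ \cite{HHIKT} showed that the Pareto set is a curved simplex if the Jacobian has rank $k-1$ on it, and Roy, So and Ma \cite{RSM} observed that different multipliers of one point contribute different pieces of the tangent cone. The closest work to ours is that of Gebken, Peitz and Dellnitz \cite{GPD}, whose topic is taken up again in the dissertation \cite{G}. They introduced $P_E$ and $P_0$ and assumed that
\begin{equation}\label{eq:old}
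f\in C^3,\quad\text{and}\quad \sum_{i=1}^k\alpha_i\nabla^2f_i(x)\ \text{ is invertible whenever $\alpha>0$ is a multiplier of $x$.}
\end{equation}
Their main result (Theorem~3.17 and Corollary~4.6; we always refer to the arXiv version) is that every point of $P_E$ is critical for a subproblem with $m:=\max_{x\in P}\rk Df(x)$ objectives. They obtain $P_E\subseteq P_0$ when the Jacobian has rank $k-1$, and they ask in Section~5.2 under which requirements $P_E=P_0$, how $P_E$ relates to the topological boundary $\partial P$, and what happens under constraints.

The purpose of this article is to turn their necessary condition into a characterization and to answer these three questions. We call a $C^2$ problem \emph{regular} if, for all $x\in P$ and all multipliers $\alpha$ of $x$, the kernel of $\sum_i\alpha_i\nabla^2f_i(x)$ contains no $w\neq0$ with $Df(x)w\le0$. Regular problems form an open and dense set, while \eqref{eq:old} can fail on an open set. Our main result is that every regular problem satisfies
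\[
P_E\;=\;P_0\;=\;\{x\in P:\text{the local cohomology of $P$ at $x$ vanishes}\}.
\]
The difficulty lies in points with many multipliers. There the tangent cone is a union of infinitely many polyhedral cones, and a union of asymmetric cones can be symmetric. We exclude this by a parity argument: at a point of $P_0$ the tangent cone has Euler characteristic zero, while a symmetric cone has odd Euler characteristic.

The article is organized as follows. Section~\ref{sec:prelim} fixes the notation and states the results that we quote. Section~\ref{sec:edge} proves the two equalities above (Theorems~\ref{thm:main} and~\ref{thm:top}). It also shows that regularity is generic, and that at points with a unique multiplier no weaker second-order condition suffices. Section~\ref{sec:sub} gives a pointwise bound on the size of the subproblems and extends the covering theorem to irregular problems, in a form that contains the main result of \cite{GPD}. It also proves a statement about kinks of the edge that was suggested there by an example. Section~\ref{sec:con} treats constraints, and Section~\ref{sec:end} concludes.

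A small example shows what has to be distinguished. Consider the strongly convex objectives
\begin{equation}\label{eq:intro}
f(x)=\begin{pmatrix}\|x\|^2+x_1\\ \|x\|^2-x_1+x_1x_2\\ \|x\|^2-x_1-x_1x_2\\ \|x\|^2-x_2\end{pmatrix},\qquad x\in\R^2.
\end{equation}
For the first three objectives, the tangent cone of $P$ at the origin is the double wedge $\{|v_2|\le|v_1|/4\}$, so the origin is not on the edge. For all four it is $\{v_2\ge-|v_1|/4\}$. Now the origin is on the edge, although the cone lies in no half-plane (see Example~\ref{ex:intro}). In both cases the origin is critical for $(f_1,f_2)$, so the covering by subproblems does not tell the cases apart. The multipliers do: a positive one exists only in the first case.

\section{Pareto critical points and topological tools}\label{sec:prelim}

\subsection{Pareto critical points}

Throughout, $f=(f_1,\dots,f_k):\R^n\to\R^k$ is twice continuously differentiable and $k\ge1$. Statements about a single point are local, so they also apply to maps defined on open sets. Inequalities between vectors are meant componentwise. Let $\Delta:=\{\alpha\in\R^k:\alpha\ge0,\ \sum_i\alpha_i=1\}$, and let $\partial\Delta$ consist of its elements with a zero entry. Put
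\[
G(x,\beta):=\sum_{i=1}^k\beta_i\nabla f_i(x)\quad(\beta\in\R^k),\qquad A(x):=\{\alpha\in\Delta:G(x,\alpha)=0\}.
\]
The elements of the polytope $A(x)$ are the \emph{multipliers} of $x$. The following notions are those of \cite{GPD}.

\begin{definition}\label{def:sets}
\begin{enumerate}
\item[(a)] $P:=\{x:A(x)\neq\emptyset\}$ is the \emph{Pareto critical set}. Its points with a multiplier $\alpha>0$ form $\Pint$, and $P_0:=P\setminus\Pint$.
\item[(b)] For $I\subseteq\{1,\dots,k\}$, the set $P^I$ consists of the points that have a multiplier with support contained in $I$. It is the Pareto critical set of the \emph{subproblem} $(f_i)_{i\in I}$.
\item[(c)] The \emph{tangent cone} $\Tan(Y,x)$ of $Y\subseteq\R^n$ consists of $0$ and all limits of sequences $(y_l-x)/t_l$ with $y_l\in Y$, $t_l>0$ and $t_l\to0$.
\item[(d)] The \emph{edge} is $P_E:=\{x\in P:\Tan(\Pint,x)\neq-\Tan(\Pint,x)\}$.
\end{enumerate}
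\end{definition}

If $y_l\to x$ and $\alpha^l\in A(y_l)$, then $(\alpha^l)_l$ is bounded and all its accumulation points lie in $A(x)$. In particular $P$ is closed.

\subsection{Tools from topology}

The \emph{Euler characteristic} $\chi(Y)$ of a semialgebraic set $Y$ is the sum of $(-1)^{\dim\sigma}$ over the cells $\sigma$ of any finite cell decomposition. It has the following properties \cite[Chapter~4, \S2]{vdD}.
\begin{enumerate}
\item[(E1)] It is additive over finite semialgebraic partitions and invariant under semialgebraic bijections.
\item[(E2)] It equals $1$ for a nonempty compact convex polytope and $0$ for a closed half-line.
\item[(E3)] If all fibers of a semialgebraic surjection $Y\to Y'$ have Euler characteristic $e$, then $\chi(Y)=e\,\chi(Y')$.
\end{enumerate}

We write $\bar H^*$ for Alexander-Spanier cohomology. All coefficients are in $\Z_2$. This theory satisfies exactness, excision and homotopy invariance, and it agrees with singular cohomology for a manifold relative to an open subset \cite[Chapter~6]{Sp}. The \emph{local cohomology} of $Y\subseteq\R^n$ at $x\in Y$ is
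\[
\mathcal H^q(Y,x):=\bar H^q(Y,Y\setminus\{x\}).
\]
By excision it depends only on a neighborhood of $x$ in $Y$. For a manifold with boundary, it vanishes in all degrees exactly at the boundary points. We use the following theorems.
\begin{enumerate}
\item[(T1)] (Vietoris-Begle \cite[Section~6.9]{Sp}.) A closed continuous surjection between metric spaces with compact contractible fibers induces isomorphisms in $\bar H^*$.
\item[(T2)] (Duality \cite[Section~6.9]{Sp}.) If $F$ is closed in a $d$-manifold $N$ without boundary, then the $q$-th singular homology of $(N,N\setminus F)$ is isomorphic to the compactly supported cohomology $\bar H_c^{d-q}(F)$.
\item[(T3)] (Brown \cite{B}.) The boundary of a topological manifold $M$ has a collar. Hence the inclusion $M\setminus\partial M\to M$ is a homotopy equivalence.
\item[(T4)] (Sullivan \cite{Su}.) Every point of a real analytic set has a neighborhood homeomorphic to a cone, with vertex at that point, over a compact polyhedron of even Euler characteristic. The polyhedron may be empty.
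\item[(T5)] (Sard, see \cite[Chapter~3]{H}.) If $s>\max\{0,d-n\}$, then almost every point of $\R^n$ is a regular value of a given $C^s$ map from a $d$-manifold to $\R^n$.
\item[(T6)] (\cite[Chapter~2]{H}.) With the strong Whitney topology, $C^2(\R^n,\R^k)$ is a Baire space in which the $C^\infty$ maps are dense.
\end{enumerate}

\section{The structure of the edge}\label{sec:edge}

We first describe $P_0$ through the cone generated by the gradients and introduce regularity. We then compute the tangent cone and use it to identify the edge.

\subsection{Regular KKT multipliers}

When a point $x\in P$ is fixed, we abbreviate
\[
B:=Df(x)^\top,\qquad H_\alpha:=\sum_{i=1}^k\alpha_i\nabla^2f_i(x),\qquad C:=\{Bb:b\ge0\},\qquad L:=C\cap(-C).
\]
The cone $C$ is polyhedral, hence closed, and $L$ is the largest linear subspace in it. Let $r(x):=\rk Df(x)$ and $\ell(x):=\dim L$. The first lemma collects standard facts of convex geometry.

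\begin{lemma}\label{lem:lin}
Let $x\in P$.
\begin{enumerate}
\item[(a)] $\nabla f_i(x)\in L$ if and only if $\alpha_i>0$ for some $\alpha\in A(x)$.
\item[(b)] The following are equivalent: $x\in P_0$; the cone $C$ is not a linear subspace; $\ell(x)<r(x)$; there is $w$ with $Df(x)w\le0$ and $Df(x)w\neq0$.
\item[(c)] Some $\alpha\in A(x)$ has at most $\ell(x)+1$ nonzero entries.
\item[(d)] If $A(x)=\{\alpha\}$ and $\alpha$ has support $I$, then $\dim\spn\{\nabla f_i(x):i\in I\}=|I|-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\alpha_i>0$, then solving $B\alpha=0$ for $-\nabla f_i(x)$ shows that this vector is in $C$. Conversely, if $-\nabla f_i(x)=Bb$ with $b\ge0$, then a positive multiple of $b+e_i$ is a multiplier.

(b) By (a) and the convexity of $A(x)$, we have $x\in\Pint$ exactly if all gradients lie in $L$, that is, if $L=C=\im B$. Moreover, $C$ is a subspace exactly if its polar cone $\{w:Df(x)w\le0\}$ is one.

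(c) By (a), zero is a convex combination of gradients that lie in $L$. Apply Carath\'eodory's theorem in $L$.

(d) Let $Bb=0$ with $b$ supported in $I$. For small $\varepsilon>0$, a positive multiple of $\alpha+\varepsilon b$ is a multiplier. So $b$ is a multiple of $\alpha$.
\end{proof}

\begin{definition}\label{def:reg}
A multiplier $\alpha\in A(x)$ is \emph{regular} if
\begin{equation}\label{eq:reg}
\im H_\alpha+C=\R^n.
\end{equation}
A point of $P$ is \emph{regular} if all its multipliers are, and $f$ is \emph{regular} if all points of $P$ are.
\end{definition}

This is Robinson's constraint qualification \cite{R} for the system $G(x,\beta)=0$, $\beta\ge0$. It holds whenever $H_\alpha$ is invertible, and for $\alpha>0$ it is the rank condition of \cite{Hi}. Taking polar cones shows that \eqref{eq:reg} fails exactly if there is $w$ with
\begin{equation}\label{eq:dual}
\|w\|=1,\qquad H_\alpha w=0,\qquad Df(x)w\le0.
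\end{equation}
Since the unit sphere and $\Delta$ are compact, the regular multipliers of $x$ are open in $A(x)$, and the regular points are open in $P$.

The next theorem uses linear perturbations in the manner of Spingarn and Rockafellar \cite{SR}.

\begin{theorem}\label{thm:gen}
\begin{enumerate}
\item[(a)] If $f\in C^{k+1}$, then $(f_i-\langle a,\cdot\rangle)_{i=1}^k$ is regular for almost every $a\in\R^n$.
\item[(b)] The regular maps are open and dense in $C^2(\R^n,\R^k)$ with the strong Whitney topology.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $I\ne\emptyset$ let $\Delta_I$ be the set of $\alpha\in\Delta$ with support exactly $I$. The manifold $\R^n\times\Delta_I$ has dimension at most $n+k-1$, and $G$ is $C^k$. By (T5), almost every $a$ is a regular value of all restrictions $G|_{\R^n\times\Delta_I}$. Fix such an $a$, and let $\alpha\in\Delta_I$ be a multiplier of $x$ for the perturbed problem. Then $G(x,\alpha)=a$, so
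\[
\im H_\alpha+\spn\{\nabla f_i(x)-\nabla f_j(x):i,j\in I\}=\R^n.
\]
The perturbation changes neither $H_\alpha$ nor these differences. By Lemma~\ref{lem:lin}(a), the differences lie in the space $L$ of the perturbed problem. This gives \eqref{eq:reg}.

(b) The $2$-jets for which some $\alpha\in\Delta$ and $w$ satisfy $B\alpha=0$ and \eqref{eq:dual} form a closed set. So for closed $Y\subseteq\R^n$, the set $\mathcal R_Y$ of maps without irregular Pareto critical points in $Y$ is open. It is dense if $Y$ is a closed ball. Indeed, approximate a given map by a $C^\infty$ map, and subtract $\rho\,\langle a,\cdot\rangle$ from every component, where $\rho$ is a smooth compactly supported function equal to $1$ near $Y$ and $a$ is small and as in (a). Since $\mathcal R_{\R^n}$ is a countable intersection of such sets, it is dense by (T6).
\end{proof}

\subsection{Tangent cones at regular points}

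Each multiplier $\alpha\in A(x)$ defines a polyhedral cone
\[
K_\alpha:=\{v\in\R^n:-H_\alpha v\in C\}.
\]
The usual linearization argument under a constraint qualification shows that it consists of tangent vectors.

\begin{lemma}\label{lem:curve}
Let $\alpha\in A(x)$ be regular.
\begin{enumerate}
\item[(a)] The derivative $DG(x,\alpha):(v,b)\mapsto H_\alpha v+Bb$ is surjective, and its kernel contains a vector $(\bar v,\bar b)$ with $\bar b>0$.
\item[(b)] For every $v\in K_\alpha$ there are positive numbers $t_l\to0$, points $y_l$ and multipliers $\alpha^l\in A(y_l)$ with $\alpha^l>0$, $\alpha^l\to\alpha$ and $(y_l-x)/t_l\to v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Surjectivity follows from \eqref{eq:reg}. With $\mathbf 1=(1,\dots,1)^\top$, write $-B\mathbf 1=H_\alpha\bar v+Bb'$ where $b'\ge0$, and put $\bar b:=b'+\mathbf 1$.

(b) By (a), $G^{-1}(0)$ is a $C^1$ manifold near $(x,\alpha)$ with tangent space $\ker DG(x,\alpha)$. Choose $b\ge0$ with $H_\alpha v+Bb=0$. For each $l$ there is a $C^1$ curve $(y(t),\beta(t))$ in $G^{-1}(0)$ that starts at $(x,\alpha)$ with velocity $(v+\bar v/l,\,b+\bar b/l)$. Since $\alpha\geq 0$ and $b+\bar b/l>0$, we can choose $t_l\in(0,1/l)$ such that
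\[
\beta(t_l)>0,\qquad\|\beta(t_l)-\alpha\|<\frac1l,\qquad\Big\|\frac{y(t_l)-x}{t_l}-v-\frac{\bar v}{l}\Big\|<\frac1l.
\]
Take $y_l:=y(t_l)$ and $\alpha^l:=\beta(t_l)/\sum_i\beta_i(t_l)$.
\end{proof}

\begin{lemma}\label{lem:tan}
If $x\in P$ is regular, then
\[
\Tan(\Pint,x)=\Tan(P,x)=\bigcup_{\alpha\in A(x)}K_\alpha.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:curve}(b), the union is contained in $\Tan(\Pint,x)\subseteq\Tan(P,x)$. Conversely, let $y_l\in P$ and $(y_l-x)/t_l\to v$ as in Definition~\ref{def:sets}. Choose $\alpha^l\in A(y_l)$ and pass to a subsequence with $\alpha^l\to\alpha\in A(x)$. Expanding the gradients at $x$ gives
\[
0=G(y_l,\alpha^l)=B\alpha^l+H_{\alpha^l}(y_l-x)+o(t_l).
\]
Hence $-H_\alpha v=\lim_l B\alpha^l/t_l$, which lies in the closed cone $C$.
\end{proof}

\begin{lemma}\label{lem:piece}
Let $x\in P_0$ and let $\alpha\in A(x)$ be regular. Then $\chi(K_\alpha)=0$.
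\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lin}(b) there is $c\in C$ with $-c\notin C$. By \eqref{eq:reg} we can write $-c=H_\alpha v+c'$ with $c'\in C$. Then $-H_\alpha v=c+c'\in C$, so $v\in K_\alpha$. On the other hand $-v\notin K_\alpha$, since $H_\alpha v\in C$ would imply $-c\in C$.

As $K_\alpha$ is a closed convex cone, every line parallel to $v$ that meets $K_\alpha$ therefore meets it in a closed half-line. Apply (E2) and (E3) to the orthogonal projection of $K_\alpha$ onto its image in $v^\perp$.
\end{proof}

\subsection{Characterizing the edge via KKT multipliers}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $x\in P$ be regular. Then $x\in P_E$ if and only if $x\in P_0$. In particular, $P_E=P_0$ for an open and dense set of maps $f\in C^2(\R^n,\R^k)$.
\end{theorem}
\begin{proof}
Let $T:=\Tan(\Pint,x)$, which equals $\bigcup_{\alpha\in A(x)} K_\alpha$ by Lemma~\ref{lem:tan}. If $x\in\Pint$, then $C$ is a subspace. So is every $K_\alpha$, and hence $T=-T$.

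Now let $x\in P_0$. Since $x$ is fixed and $H_\alpha v$ is bilinear in $(\alpha,v)$, the set
\[
Z:=\{(\alpha,v)\in A(x)\times\R^n:-H_\alpha v\in C\}
\]
is semialgebraic, and so is its projection $T$. The fibers of $Z\to A(x)$ are the cones $K_\alpha$. Thus $\chi(Z)=0$ by Lemma~\ref{lem:piece} and (E3). The fiber of $Z\to T$ over $v$ is $\{\alpha\in A(x):-H_\alpha v\in C\}$. This is a nonempty compact convex polytope, because $C$ is polyhedral and $H_\alpha v$ is linear in $\alpha$. By (E2) and (E3),
\[
\chi(T)=\chi(Z)=0.
\]
Suppose that $T=-T$. Let $T_+$ be the set of nonzero vectors in $T$ whose first nonzero coordinate is positive. Then $T$ is the disjoint union of $\{0\}$, $T_+$ and $-T_+$. So $\chi(T)=1+2\chi(T_+)$ is odd by (E1), a contradiction. Hence $x\in P_E$.

The last statement follows from Theorem~\ref{thm:gen}.
\end{proof}

At a point with a unique multiplier, regularity is the weakest condition on the first and second derivatives at that point that implies this equivalence.

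\begin{theorem}\label{thm:sharp}
Let $A(x)=\{\alpha\}$, where $\alpha$ is not regular. Then there is a $C^2$ map $\tilde f$, defined near $x$ and agreeing with $f$ to second order at $x$, such that $x$ lies in exactly one of the corresponding sets $\tilde P_E$ and $\tilde P_0$.
\end{theorem}
\begin{proof}
Assume $x=0$ and take $w$ as in \eqref{eq:dual}. Note that $x\in\tilde P_0$ if and only if $x\in P_0$.

\emph{Case 1}: $x\in P_0$. Let $q_i$ be the second-order Taylor polynomial of $f_i$, and put $\tilde f_i(y):=q_i(y)-\kappa\langle w,y\rangle\|y\|^2$ with $\kappa>0$. Below, $c_1,c_2,c_3$ are constants independent of $\kappa$. By the uniqueness of $\alpha$, the polyhedral cone generated by $\Delta-\alpha$ meets $\ker B$ only in $0$. Hence $\|\beta-\alpha\|\le c_1\|B\beta\|$ for all $\beta\in\Delta$. If $\kappa\|y\|\le1$ and $\beta$ is a multiplier of $y$ for $\tilde f$, then
\[
0=B\beta+H_\beta y-\kappa\big(\|y\|^2w+2\langle w,y\rangle y\big),
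\]
and so $\|\beta-\alpha\|\le c_2\|y\|$. Taking the inner product with $w$ and using \eqref{eq:dual} gives
\[
\kappa\|y\|^2\le\langle w,(H_\beta-H_\alpha)y\rangle\le c_3\|y\|^2.
\]
For $\kappa>c_3$ the point $x$ is thus isolated in $\tilde P$, and $x\notin\tilde P_E$.

\emph{Case 2}: $x\in\Pint$. Then $\alpha>0$. By Lemma~\ref{lem:lin}(b) and (d), $Df(x)w=0$ and the first $k-1$ gradients are linearly independent. Choose $C^2$ coordinates $(t,u)\in\R^{k-1}\times\R^{n-k+1}$ centered at $x$ such that $t_i=f_i-f_i(x)$ and $\partial/\partial u_1=w$ at $x$. Such a change preserves the multipliers and the edge. Let $q$ be the second-order Taylor polynomial of $f_k$ in these coordinates. Its linear part is $-\sum_{i<k}\alpha_it_i/\alpha_k$. The Hessian of $\sum_i\alpha_if_i$ at the critical point $x$ is intrinsic and is represented by $\alpha_k\nabla^2q$. So $H_\alpha w=0$ implies that $q$ does not depend on $u_1$.

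Replace $f_k$ by $q+\max\{u_1,0\}^3$ and keep the other objectives. Near $x$ we have $\partial q/\partial t_i<0$, so there
\[
\tilde P=\tilde P_{\mathsf{int}}=\{\nabla_uq=0\}\cap\{u_1\le0\}.
\]
Since $\{\nabla_uq=0\}$ is a linear subspace containing the $u_1$-axis, $x\in\tilde P_E$.
\end{proof}

\subsection{Characterizing the edge via local cohomology}

Tangent cones are not preserved by homeomorphisms. We show that the edge of a regular problem nevertheless depends only on the topological space $P$. The first step is an instance of the fact that feasible sets satisfying the Mangasarian-Fromovitz condition are topological manifolds with boundary \cite{GJR}. We include the proof.

\begin{lemma}\label{lem:mfd}
Let $Q$ be an open subset of $P$ that consists of regular points. Then $M:=\{(y,\beta):y\in Q,\ \beta\in A(y)\}$ is a topological $(k-1)$-manifold with boundary $\partial M=\{(y,\beta)\in M:\beta\in\partial\Delta\}$.
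\end{lemma}
\begin{proof}
Let $(x,\alpha)\in M$. Since $B\alpha=0$, replacing $b$ by $b-(\sum_ib_i)\alpha$ does not change $DG(x,\alpha)(v,b)$. By Lemma~\ref{lem:curve}(a), the set $N:=\{(y,\beta):G(y,\beta)=0,\ \sum_i\beta_i=1\}$ is therefore a $C^1$ manifold of dimension $k-1$ near $(x,\alpha)$, and $\xi:=(\bar v,\bar b-(\sum_i\bar b_i)\alpha)$ is tangent to it at this point. Locally, $M$ is cut out of $N$ by the inequalities $\beta_i\ge0$ for $i\in I_0:=\{i:\alpha_i=0\}$. If $I_0=\emptyset$, we are done.

Otherwise choose $C^1$ coordinates $(s,z)\in\R\times\R^{k-2}$ on $N$ with $\partial/\partial s=\xi$ at $(x,\alpha)$. For $i\in I_0$ we have $\partial\beta_i/\partial s=\bar b_i>0$ at this point. By the implicit function theorem, $\beta_i$ locally has the sign of $s-\varphi_i(z)$ for a continuous function $\varphi_i$. So $M$ is locally given by $s\ge\max_{i\in I_0}\varphi_i(z)$, with equality exactly where $\beta\in\partial\Delta$.
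\end{proof}

\begin{theorem}\label{thm:top}
Let $x\in P$ be regular. If $x\in P_E$, then $\mathcal H^q(P,x)=0$ for all $q$. If $x\notin P_E$, then $\mathcal H^q(P,x)\cong\Z_2$ for $q=r(x)$, and $\mathcal H^q(P,x)=0$ for all other $q$.
\end{theorem}
\begin{proof}
Choose $Q\ni x$ and $M$ as in Lemma~\ref{lem:mfd}. Put $F:=\{x\}\times A(x)$, $M':=M\setminus\partial M$ and $F':=F\cap M'$. Since $M$ is closed in $Q\times\Delta$ and $\Delta$ is compact, the projections $M\to Q$ and $M\setminus F\to Q\setminus\{x\}$ are closed surjections. Their fibers are compact and convex. We apply (T1) to these maps and (T3) to the manifolds $M$ and $M\setminus F$. With the five lemma this gives
\[
\mathcal H^q(P,x)\cong\bar H^q(Q,Q\setminus\{x\})\cong\bar H^q(M,M\setminus F)\cong\bar H^q(M',M'\setminus F').
\]
If $x\in P_E$, then $x\in P_0$ by Theorem~\ref{thm:main}. So $F'=\emptyset$ and the last group vanishes.

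If $x\notin P_E$, then $x\in\Pint$. The closed subset $F'$ of $M'$ is then a copy of a nonempty open convex subset of the affine space $\{\beta:B\beta=0,\ \sum_i\beta_i=1\}$. Hence it is homeomorphic to $\R^{k-1-r(x)}$. By (T2), the last group is the dual of $\bar H_c^{k-1-q}(\R^{k-1-r(x)})$, which is $\Z_2$ for $q=r(x)$ and zero otherwise.
\end{proof}

Thus any homeomorphism between the Pareto critical sets of two regular problems maps edge onto edge, and away from the edge it preserves the rank of the Jacobian. We also obtain the relation between $P_E$ and the boundary $\partial P$ in $\R^n$.

\begin{corollary}\label{cor:bd}
If $f$ is regular, then $\partial P=P_E\cup\{x\in P:r(x)<n\}$.
\end{corollary}
\begin{proof}
At an interior point $x$ of $P$ we have $\mathcal H^n(P,x)\neq0$, so $x\notin P_E$ and $r(x)=n$. Conversely, if $x\in P\setminus P_E$ and $r(x)=n$, then $C=\R^n$. So zero is an interior point of the convex hull of the gradients, and this persists near $x$. Since $P$ is closed, the claim follows.
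\end{proof}

\section{Covering the edge by subproblems}\label{sec:sub}

We now ask how many objectives are needed at a given point of the edge.

\subsection{Subproblems at regular points}

Let $d(x)$ be the largest dimension of a linear subspace contained in $\Tan(P,x)$.

\begin{theorem}\label{thm:sub}
Every regular point $x\in P_E$ lies in some $P^I$ with
\[
|I|\le\min\{r(x),\,d(x)+1\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lin}(c) we can take $|I|\le\ell(x)+1$. Theorem~\ref{thm:main} and Lemma~\ref{lem:lin}(b) give $\ell(x)+1\le r(x)$. For any $\alpha\in A(x)$, the subspace $\{v:H_\alpha v\in L\}$ is the kernel of a linear map $\R^n\to\R^n/L$, so its dimension is at least $\ell(x)$. It lies in $K_\alpha\subseteq\Tan(P,x)$, and hence $\ell(x)\le d(x)$.
\end{proof}

For instance, a regular corner whose tangent cone contains no line is a critical point of a single objective. The bound is sharp. For $f_i(x)=\|x-a_i\|^2$ with affinely independent $a_i$, the set $P$ is a simplex. A point in the relative interior of a proper $j$-dimensional face has $d(x)=j$ and needs exactly $j+1$ objectives, and on a facet $j+1=r(x)$.

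The sets $P^I$ may contain points that are not on the edge. For regular $f$, Theorem~\ref{thm:main} and Lemma~\ref{lem:lin}(b) say exactly which points to keep: those where the linear system $Df(x)w\le0$, $\mathbf 1^\top Df(x)w=-1$ is solvable.

\subsection{Subproblems at irregular points}

Without regularity, $r(x)$ objectives may be too few (Example~\ref{ex:irr}(b)). The right quantity is then the local maximal rank
\[
m(x):=\min_{\varepsilon>0}\ \max\{r(y):y\in P,\ \|y-x\|<\varepsilon\},\qquad x\in P.
\]
It satisfies $r(x)\le m(x)\le m\le k-1$.

\begin{lemma}\label{lem:det}
Let $x\in P$ lie in no $P^I$ with $|I|\le m(x)$.
\begin{enumerate}
\item[(a)] Near $x$, the sets $P$, $\Pint$ and $\{y:r(y)\le m(x)\}$ coincide.
\item[(b)] If at least one multiplier of $x$ is regular, then $P$ is a $C^1$ submanifold of dimension $m(x)$ near $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:lin}(c) gives $m(x)\le\ell(x)$. Hence $\ell(x)=r(x)=m(x)=:r$ and $x\in\Pint$. Fix any multiplier $\alpha>0$. Choose $r$ gradients that are linearly independent at $x$, and let $S(y)$ be the $n\times r$ matrix of these gradients at $y$. For $y$ near $x$ and $t\in\R^r$ put
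\[
\Phi(y,t):=G(y,\alpha)+S(y)t,\qquad\tau(y):=-\big(S(y)^\top S(y)\big)^{-1}S(y)^\top G(y,\alpha).
\]
(For $r=0$ the variable $t$ is absent.) The map $\tau$ is $C^1$ with $\tau(x)=0$, and $\Phi(y,t)=0$ forces $t=\tau(y)$. For $y$ near $x$ we have
\[
y\in P\ \Rightarrow\ r(y)\le r\ \Rightarrow\ \Phi(y,\tau(y))=0\ \Rightarrow\ y\in\Pint.
\]
The first implication is the definition of $m(x)$. The second holds because the columns of $S(y)$ then span all gradients. The third holds because $\Phi(y,\tau(y))$ is a combination of the gradients with coefficients close to $\alpha>0$.

(b) The regular multipliers are open in $A(x)$, and the positive ones are dense in it by convexity. So we may take $\alpha$ to be regular. The image of $D\Phi(x,0)$ is $\im H_\alpha+\im B=\R^n$. Thus $\Phi^{-1}(0)$ is an $r$-dimensional $C^1$ manifold near $(x,0)$. It lies in the graph of $\tau$, and by the proof of (a) the diffeomorphism $(y,\tau(y))\mapsto y$ maps it locally onto $P$.
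\end{proof}

\begin{theorem}\label{thm:cover}
A point $x\in P$ lies in some $P^I$ with $|I|\le m(x)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $x\in P_E$, and either $x\in P_0$ or at least one multiplier of $x$ is regular.
\item[(b)] $f$ is real analytic and $\mathcal H^q(P,x)=0$ for all $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose not. Then Lemma~\ref{lem:det} applies, and in particular $x\in\Pint$. In case (a), it shows that $\Pint$ is a $C^1$ manifold near $x$, which contradicts $x\in P_E$.

In case (b), it shows that $P$ is given near $x$ by the vanishing of minors of $Df$, so it is locally an analytic set. By (T4) it is locally a cone over a polyhedron $\Lambda$ with even Euler characteristic. If $\Lambda=\emptyset$, then $\mathcal H^0(P,x)\neq0$. Otherwise $\mathcal H^q(P,x)$ is the reduced cohomology of $\Lambda$ in degree $q-1$. This cannot vanish for all $q$, because $\chi(\Lambda)\neq1$.
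\end{proof}

Under \eqref{eq:old}, every point of $\Pint$ has a regular multiplier. So part (a) contains Theorem~3.17 and Corollary~4.6 of \cite{GPD}, with one derivative less, a weaker rank condition and $m(x)$ in place of $m$. Part (b) shows that for analytic problems no nondegeneracy assumption is needed at all, provided that the edge is understood in the topological sense of Theorem~\ref{thm:top}.

\subsection{Kinks of the edge}

After Example~4.8 of \cite{GPD} it is suggested that a kink of $P_E$ is either critical for a subproblem with $m-1$ objectives or has several multipliers in $\partial\Delta$. We prove this at regular points.

\begin{theorem}\label{thm:kink}
Let $x$ be a regular point in the closure of $P_E$. Assume that $x$ lies in no $P^I$ with $|I|<m(x)$ and has at most one multiplier in $\partial\Delta$. Then, near $x$, the edge coincides with a single set $P^I$ with $|I|=m(x)$ and is a $C^1$ submanifold of dimension $m(x)-1$.
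\end{theorem}
\begin{proof}
Regularity is an open condition, so $P_E=P_0$ near $x$. As a limit of points of $P_0$, the point $x$ has a multiplier $\alpha\in\partial\Delta$. A line through two distinct multipliers would meet $\Delta$ in a segment of multipliers with both endpoints in $\partial\Delta$. Hence $A(x)=\{\alpha\}$ and $x\in P_0$. Let $I$ be the support of $\alpha$ and $V(y):=\spn\{\nabla f_i(y):i\in I\}$. By Lemma~\ref{lem:lin}, $V(x)\subseteq L$ and
\[
|I|-1=\dim V(x)\le\ell(x)\le r(x)-1\le m(x)-1\le|I|-1.
\]
So equality holds throughout and $V(x)=L$. It follows that $C=L+\R_{\ge0}\,c$ for some nonzero $c\perp L$. By Lemma~\ref{lem:lin}(a), $\langle c,\nabla f_j(x)\rangle>0$ for all $j\notin I$.

By \eqref{eq:reg}, $-c\in\im H_\alpha+L+\R_{\ge0}\,c$. Thus $c\in\im H_\alpha+L$, and so $\im H_\alpha+L=\R^n$. This says that $\alpha$ is regular for the subproblem $(f_i)_{i\in I}$. The Jacobian of this subproblem has rank $|I|-1$ at all points of $P^I$ near $x$, and $x$ is not critical for any proper subset of $I$. By Lemma~\ref{lem:det}(b), $P^I$ is a $C^1$ manifold of dimension $|I|-1$ near $x$.

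It remains to show that $P^I=P_0$ near $x$. As $y\to x$ in $P^I$, the space $V(y)$ has constant dimension and converges to $L$. So the orthogonal projection $c(y)$ of $c$ onto $V(y)^\perp$ converges to $c$. Lemma~\ref{lem:lin}(b) with $w=-c(y)$ gives $y\in P_0$. Conversely, a point $y\in P_0$ near $x$ has a multiplier with at most $r(y)\le|I|$ nonzero entries, by Lemma~\ref{lem:lin}(b) and (c). This multiplier is close to $\alpha$, so its support is $I$.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex:intro}
In \eqref{eq:intro} all Hessians are positive definite, so the problem is regular. The multipliers of the origin are $(\frac12,s,\frac12-s,0)$ with $0\le s\le\frac12$. The second component of $H_\alpha v$ is $\theta v_1+2v_2$, where $\theta=\alpha_2-\alpha_3$ ranges over $[-\frac12,\frac12]$. For the first three objectives, $C=\R\times\{0\}$ and $K_\alpha=\{\theta v_1+2v_2=0\}$. For all four, $C=\R\times\R_{\le0}$ and $K_\alpha=\{\theta v_1+2v_2\ge0\}$. Lemma~\ref{lem:tan} gives the two cones stated in the introduction.
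\end{example}

The next example shows that the invertibility in \eqref{eq:old} is not generic.

\begin{example}
Let $n=1$ and $f(x)=(-x,\ x+x^3/3)$. Then $C=\R$ at every point, so $f$ is regular. For every map that is $C^2$-close to $f$, each $x\in[-1,1]$ has a unique multiplier, which is positive and depends continuously on $x$. The corresponding $H_\alpha$ is negative at $x=-1$ and positive at $x=1$. So it vanishes somewhere, and \eqref{eq:old} fails on a neighborhood of $f$.
\end{example}

Finally, a single irregular multiplier can destroy either inclusion in $P_E=P_0$, even under \eqref{eq:old}, and some hypothesis is needed in Theorem~\ref{thm:cover}(a).

\begin{example}\label{ex:irr}
(a) Let $n=1$ and $f(x)=(x^3/3,\ -x)$. Then $P=\R$, $P_0=\{0\}$ and $P_E=\emptyset$. Positive multipliers occur only for $x\neq0$, where $H_\alpha=2\alpha_1x\neq0$, so \eqref{eq:old} holds. The only irregular multiplier is $(1,0)$ at the origin. Since $r(x)=k-1=n$ everywhere, this also shows that the identity $\partial P=P_0$ in \cite[Lemma~3.19]{GPD} needs an additional hypothesis. By Corollary~\ref{cor:bd}, regularity suffices.

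(b) Let $n=1$ and $f(x)=(x^3/3,\ x^2/2)$. Then $P=\Pint=(-\infty,0]$, $P_0=\emptyset$ and $P_E=\{0\}$. We have $H_\alpha=\alpha_1x$ for $x<0$ and $H_\alpha=\alpha_2$ for $x=0$. So \eqref{eq:old} holds, and again only $(1,0)$ at the origin is irregular. Here $r(0)=0$ and $m(0)=1$, so $m(x)$ cannot be replaced by $r(x)$ in either part of Theorem~\ref{thm:cover}.

(c) Let $n=2$ and $f(x)=(x_1,\ -x_1+x_2^3/3-x_1^3x_2)$. Near the origin, $P=\Pint$ is the cusp $\{x_2^2=x_1^3\}$. Its tangent cone at the origin is a ray, so $0\in P_E$. Although $m(0)=1$, neither gradient vanishes there. Hence the topological condition in Theorem~\ref{thm:cover}(b) cannot be replaced by $x\in P_E$.
\end{example}

\section{The edge of constrained problems}\label{sec:con}

We now minimize $f$ over
\[
X:=\{x\in\R^n:h_j(x)=0\ (j\in\mathcal E),\ h_j(x)\le0\ (j\in\mathcal U)\}
\]
for finitely many $C^2$ functions $h_j$. Let $J(x):=\{j:h_j(x)=0\}$. We assume that the gradients $\nabla h_j(x)$, $j\in J(x)$, are linearly independent at each $x\in X$. A \emph{multiplier} of $x\in X$ is a pair $(\alpha,\mu)\in\Delta\times\R^{J(x)}$ with
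\[
G(x,\alpha)+\sum_{j\in J(x)}\mu_j\nabla h_j(x)=0,\qquad\mu_j\ge0\ \text{ for }j\in J(x)\cap\mathcal U.
\]
The sets $P$, $\Pint$, $P_0$, $P^I$ and $P_E$ are defined as before, where positivity and support refer to $\alpha$ only.

Put $J_\mu:=\mathcal E\cup\{j\in J(x)\cap\mathcal U:\mu_j>0\}$. Let $P_D$ be the set of points that have a multiplier with $J_\mu\neq J(x)$. These are the points that stay critical when some active inequality is deleted. Such a loss of strict complementarity is a known source of kinks in parametric optimization \cite{JJT}.

For fixed $x$ and $J\subseteq J(x)$, let $W_J:=\{v:\langle\nabla h_j(x),v\rangle=0\text{ for all }j\in J\}$, and put $H_{\alpha,\mu}:=H_\alpha+\sum_j\mu_j\nabla^2h_j(x)$. We call $x\in P$ \emph{regular} if all its multipliers satisfy
\begin{equation}\label{eq:creg}
H_{\alpha,\mu}W_{J(x)}+C+W_{J_\mu}^\perp=\R^n.
\end{equation}
Without constraints this is Definition~\ref{def:reg}. The condition is again generic.

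\begin{lemma}
If $f$ and all $h_j$ are $C^{k+1}$, then for almost every $a\in\R^n$ all Pareto critical points of $(f_i-\langle a,\cdot\rangle)_{i=1}^k$ on $X$ are regular.
\end{lemma}
\begin{proof}
For $I\neq\emptyset$ and $\mathcal E\subseteq J'\subseteq J$ consider the $C^k$ map
\[
\{x\in X:J(x)=J\}\times\Delta_I\times\R^{J'}\to\R^n,\qquad(x,\alpha,\mu)\mapsto G(x,\alpha)+\sum_{j\in J'}\mu_j\nabla h_j(x).
\]
Its domain is a manifold of dimension at most $n+k-1$. By (T5), almost every $a$ is a regular value of all these maps. Let $(\alpha,\mu)$ be a multiplier of $x$ for the perturbed problem, with $\alpha\in\Delta_I$. Taking $J=J(x)$ and $J'=J_\mu$ gives
\[
H_{\alpha,\mu}W_{J(x)}+\spn\{\nabla f_i(x)-\nabla f_{i'}(x):i,i'\in I\}+W_{J_\mu}^\perp=\R^n.
\]
By the multiplier equation, the vectors $\pm(\nabla f_i(x)-a)$ with $i\in I$ lie in $C+W_{J_\mu}^\perp$, where $C$ is the cone of the perturbed gradients. Hence so does the span above, and \eqref{eq:creg} follows.
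\end{proof}

\begin{theorem}\label{thm:con}
Let $x\in P$ be regular. Then $x\in P_E$ if and only if $x\in P_0\cup P_D$. If $x\in P_E\setminus P_D$, then $x\in P^I$ for some $I$ with $|I|\le\rk\big(Df(x)|_{W_{J(x)}}\big)$.
\end{theorem}
\begin{proof}
We reduce to unconstrained problems. For $\mathcal E\subseteq J\subseteq J(x)$, let $\psi$ be a local $C^2$ parametrization of the manifold $\{h_j=0\text{ for all }j\in J\}$ with $\psi(0)=x$. The matrix $\Psi:=D\psi(0)$ is injective with image $W_J$. We mark the objects of the unconstrained problem $\hat f:=f\circ\psi$ with a hat. For $\beta\in\Delta$ we have $\beta\in\hat A(u)$ exactly if
\[
G(\psi(u),\beta)+\sum_{j\in J}\nu_j\nabla h_j(\psi(u))=0
\]
for some $\nu\in\R^J$. This $\nu=\nu(u,\beta)$ is unique and continuous in $(u,\beta)$.

Let $(\alpha,\mu)$ be a multiplier of $x$ with $J_\mu\subseteq J$. The Lagrangian $\sum_i\alpha_if_i+\sum_j\mu_jh_j$ is critical at $x$, and its composition with $\psi$ is $\sum_i\alpha_i\hat f_i$. Therefore $\hat H_\alpha=\Psi^\top H_{\alpha,\mu}\Psi$. Also $\hat C=\Psi^\top C$. The map $\Psi^\top$ is surjective and vanishes on $W_{J_\mu}^\perp$, and $W_{J(x)}\subseteq\im\Psi$. So applying $\Psi^\top$ to \eqref{eq:creg} shows that $\alpha$ is a regular multiplier of $0$ for $\hat f$.

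\emph{Case 1}: $x\in P_D$. Choose a multiplier with $J:=J_\mu\neq J(x)$. By linear independence there is $v^0\in W_J$ with $\langle\nabla h_j(x),v^0\rangle=-1$ for all $j\in J(x)\setminus J$. By \eqref{eq:creg} there is $v^1\in W_{J(x)}$ such that $v:=v^0+v^1$ satisfies $-H_{\alpha,\mu}v\in C+W_J^\perp$. Writing $v=\Psi\hat v$, we get $\hat v\in\hat K_\alpha$.

Lemma~\ref{lem:curve}(b) yields points $y_l=\psi(u_l)$ with $(y_l-x)/t_l\to v$ and positive $\alpha^l\in\hat A(u_l)$ with $\alpha^l\to\alpha$. For large $l$ we have $h_j(y_l)<0$ for all $j\notin J$, and $\nu_j(u_l,\alpha^l)>0$ for all $j\in J\cap\mathcal U$. So $y_l\in\Pint$ and $v\in\Tan(\Pint,x)$. But $-v$ is not even tangent to $X$, since $\langle\nabla h_j(x),-v\rangle=1$ for an active inequality. Hence $x\in P_E$.

\emph{Case 2}: $x\notin P_D$. Take $J:=J(x)$. The set of $\alpha\in\hat A(0)$ with $\nu_j(0,\alpha)\ge0$ for all $j\in J\cap\mathcal U$ is nonempty and closed. Since $x\notin P_D$, these inequalities are strict on it, so it is also open in the convex set $\hat A(0)$. Thus it equals $\hat A(0)$. Every element of $\hat A(0)$ therefore comes from a multiplier of $x$, and $0$ is a regular point for $\hat f$.

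By compactness, $\nu_j(u,\beta)>0$ for all $j\in J\cap\mathcal U$, all small $u$ and all $\beta\in\hat A(u)$. So each such $\beta$ comes from a multiplier of $\psi(u)$. Conversely, let $y_l\in P$ tend to $x$. Then $J(y_l)\subseteq J$ for large $l$. The multipliers of $y_l$, extended by zeros, are bounded by linear independence, and they accumulate only at multipliers of $x$. So their entries with $j\in J\cap\mathcal U$ are eventually positive, and $y_l$ lies in the image of $\psi$.

Consequently, $\psi$ maps $\hat P$, $\hat P_{\mathsf{int}}$ and $\hat P^I$ locally onto $P$, $\Pint$ and $P^I$, and $\Psi$ maps the tangent cones onto each other. If $W_J=\{0\}$, then $x$ is an isolated point of $\Pint$ and lies in neither $P_E$ nor $P_0$. Otherwise both claims follow from Theorems~\ref{thm:main} and~\ref{thm:sub} applied to $\hat f$.
\end{proof}

\begin{example}
Minimize $\|x+(1,1)\|^2$ and $\|x-(1,1)\|^2$ subject to $x_2\le0$. Then $P$ is the polygonal path from $(-1,-1)$ through the origin to $(1,0)$, and all its points are regular. The edge consists of the two endpoints, which form $P_0$, and the kink at the origin, which forms $P_D$.
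\end{example}

\section{Conclusion and outlook}\label{sec:end}

\subsection{Conclusion}

For an open and dense class of unconstrained $C^2$ problems, three descriptions of the boundary of the Pareto critical set agree: an asymmetric tangent cone, the absence of a positive multiplier, and vanishing local cohomology. The edge can therefore be recognized from first derivatives alone. Each of its points solves a subproblem whose size is bounded by the rank of the Jacobian and by the shape of the tangent cone at that point. Under constraints, generically the only additional edge points are those where strict complementarity fails.

\subsection{Outlook}

Theorem~\ref{thm:sharp} shows that regularity is the optimal second-order condition when the multiplier is unique. We have not determined the optimal condition at points with several multipliers. It also remains to compute the local cohomology at the points of $P_D$. Finally, all our results concern Pareto critical points. The sets of locally or globally Pareto optimal points can have further boundary points, where second-order conditions fail or where another branch becomes dominant.

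\end{document}
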